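\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}_0}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\tf}{s_{\mathrm f}}

\title{Resonances in the optimal selection of multiple time delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a nonlinear differential equation with smooth data and several positive time delays, a tracking functional is studied as a function of the delays. On a finite time interval, it is smooth unless a sum of delays equals the final time or the delays satisfy an integer relation. A relation of length $q$ affects no derivative of order below $q+3$, and the leading jumps are computed from the adjoint state. The result extends to an infinite horizon if the target is a linearly stable equilibrium that attracts the state. Then derivatives of all orders exist at rationally independent delays. Nevertheless, for scalar equations with at least two nonzero delay terms, the functional is of class $C^\infty$ on no open set on which the initial function violates the compatibility condition. The same holds for systems under generic conditions. For stable linear equations with a constant initial function, the Taylor series at rationally independent delays converges, and its deviation from the functional is given explicitly.
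\end{abstract}

\section{Introduction}

We are concerned with the solution $x[\tau]$ of the equation
\begin{equation}\label{eq}
\begin{aligned}
\dot x(t)+f(x(t))&=\sum_{i=1}^m A_i\,x(t-\tau_i)+g(t), && t>0,\\
x(t)&=\varphi(t), && t\in[-b,0],
\end{aligned}
\end{equation}
as a function of the delay vector $\tau\in(0,b)^m$. The matrices $A_i\in\R^{n\times n}$ and the smooth functions $f$, $g$, $\varphi$ are fixed. An optimal selection of the delays minimizes
\begin{equation}\label{cost}
j_T(\tau)=\frac12\int_0^T|x[\tau](t)-x_d(t)|^2\,dt
\end{equation}
for a smooth desired state $x_d$ and a horizon $T\in(0,\infty]$.

For $T<\infty$ and one delay, Kunisch and Tr\"oltzsch \cite{KT} proved that $j_T$ is of class $C^2$. They also sketched the case of several delays and gave the Hessian. Their formula accounts for the jump of $\dot x$ at $t=0$, but it makes no distinction between commensurate and incommensurate delays. This raises the question of the present paper: \emph{does the cost notice rational relations between the delays, and if so, in which derivative?}

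The answer can be seen in the equation
\begin{equation}\label{model}
\dot x(t)+3x(t)=x(t-\tau_1)+x(t-\tau_2),\qquad \varphi\equiv1,\quad x_d=0,
\end{equation}
which is exponentially stable for all delays. Near a point with $q_1\tau_1=q_2\tau_2$, where $q_1,q_2$ are coprime positive integers, $j_\infty$ has exactly $q_1+q_2+2$ continuous derivatives. At a point with irrational $\tau_1/\tau_2$, it has derivatives of all orders and a convergent Taylor series. This series represents $j_\infty$ on no open set.

Differentiability with respect to a delay was studied by Hale and Ladeira \cite{HL}, whose results of higher order are local in time. For first-order results we refer to \cite{Nis} and, for the optimization of several delays in parabolic equations, to \cite{CMT}. It is classical that the jump of $\dot x$ at $t=0$ reappears in higher time derivatives at the sums of delays, the breaking points; see \cite{BZ}. Baker and Paul \cite{BP} pointed out that such jumps can make a least-squares objective nonsmooth when they meet an observation time. In \eqref{cost}, this effect occurs at the final time. The singularities in \eqref{model} have another cause, namely the collision of two breaking points with each other.

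Sensitivity to rational relations between delays is known for neutral and differential-algebraic equations, where spectral bounds and the $H_\infty$-norm can be discontinuous in the delays, \cite{GM,HV}. Equation \eqref{eq} is of retarded type. For linear retarded equations, $j_\infty$ is closely related to the $H_2$-norm and to the delay Lyapunov matrix. The limited smoothness of this matrix in its time argument is discussed in \cite{JVM}, and the numerical optimization of the $H_2$-norm in \cite{PM}. We are not aware of earlier results on the exact smoothness of these quantities in the delays.

Our main contribution is an expansion of $j_T$ that gives the order and the size of its leading singularities (Theorems \ref{Tcost} and \ref{Tinf}). It holds for nonlinear systems with any number of delays, and it needs only the adjoint state that is already used for the gradient. The order is exact whenever one of finitely many explicit numbers is nonzero; we do not determine it when all of them vanish. For $T=\infty$ we assume that the state tends to a linearly stable equilibrium, which is the target. Under generic conditions on two of the matrices and on the jump of $\dot x$, we deduce that $j_\infty$ is nowhere of class $C^\infty$ (Theorem \ref{Tnowhere}). Convergence of the Taylor series is proved for linear equations with constant initial function (Theorem \ref{Tlin}).

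Section \ref{S2} contains the assumptions and the notation. The state is treated in Section \ref{S3} and the cost on a finite interval in Section \ref{S4}. Section \ref{S5} deals with the infinite horizon, and Section \ref{S6} with linear equations and the $H_2$-norm.

\section{The delay equation and its resonances}\label{S2}

The following assumption is in force in all sections.

\begin{assumption}\label{A1}
The functions $f:\R^n\to\R^n$, $\varphi:[-b,0]\to\R^n$, and $g,x_d:[0,\infty)\to\R^n$ are of class $C^\infty$. For some $\lambda>0$, all matrices $Df(x)+\lambda I$ are positive semi-definite.
\end{assumption}

The last condition is taken from \cite{KT} and only serves to exclude blow-up. The solution $x[\tau]$ exists for all $t\ge0$ and depends continuously on $\tau$, uniformly on bounded intervals; see \cite[Sections 2, 3, and 6]{KT}. The delays may coincide and need not be ordered. The jump of $\dot x[\tau]$ at $t=0$ is
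\[
v(\tau)=-f(\varphi(0))+\sum_{i=1}^mA_i\varphi(-\tau_i)+g(0)-\dot\varphi(0),
\]
and $v(\tau)=0$ is the compatibility condition.

\medskip\noindent{\bf Notation.}
We write $\sigma_+=\max(\sigma,0)$ and denote the unit vectors of $\Z^m$ by $e_i$. For $\kappa\in\Z^m$, we put $|\kappa|=\sum_i|\kappa_i|$ and split $\kappa=\kappa^+-\kappa^-$ into its positive and negative parts. Inequalities between multi-indices are componentwise. The matrices $B_k$, $k\in\N^m$, are defined by
\begin{equation}\label{Bk}
B_0=I,\qquad B_k=\sum_{i:\,k_i>0}A_iB_{k-e_i}.
\end{equation}
Equivalently, $(\sum_i\zeta_iA_i)^q=\sum_{|k|=q}\zeta^kB_k$. The class $C^{r-1,1}$ consists of the functions with Lipschitz derivatives up to order $r-1$. On a ball it equals $W^{r,\infty}$.

A \emph{resonance} of $\tau$ is a vector $\kappa\in\Z^m\setminus\{0\}$ with $\kappa\cdot\tau=0$. It has entries of both signs, and two breaking points collide at the time
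\[
t_\kappa=\kappa^+\cdot\tau=\kappa^-\cdot\tau .
\]
With $\min\emptyset=\infty$, we define
\begin{align*}
\rho_T(\tau)&=\min\{|\kappa|:\ \kappa\text{ is a resonance of }\tau,\ t_\kappa\le T\},\\
\nu_T(\tau)&=\min\{|k|:\ k\in\N^m,\ k\cdot\tau=T\}.
\end{align*}
Thus $\rho_\infty(\tau)=\infty$ means that the delays are rationally independent.

Let $\Phi(\cdot,s)$ be the matrix solution of the linearized equation
\begin{equation}\label{lin}
\dot w(t)+Df(x[\tau](t))w(t)=\sum_iA_iw(t-\tau_i),\qquad t>s,
\end{equation}
with $\Phi(s,s)=I$ and $\Phi(t,s)=0$ for $t<s$. For $T<\infty$, the adjoint state of \cite{KT} vanishes for $t\ge T$ and solves
\[
-\dot p(t)+Df(x[\tau](t))^\top p(t)=\sum_iA_i^\top p(t+\tau_i)+x[\tau](t)-x_d(t),\qquad 0<t<T .
\]
Testing this equation with $\Phi(\cdot,s)$ gives
\begin{equation}\label{adj}
p(s)=\int_s^T\Phi(t,s)^\top\big(x[\tau](t)-x_d(t)\big)\,dt .
\end{equation}
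For $T=\infty$, we take \eqref{adj} as the definition. To a resonance $\kappa$ we assign
\begin{equation}\label{gamma}
\begin{aligned}
\xi_\kappa&=-D^2f\big(x[\tau](t_\kappa)\big)(B_{\kappa^+}v,B_{\kappa^-}v),\\
\gamma_\kappa&=(-1)^{|\kappa^+|}\big(\langle B_{\kappa^+}v,B_{\kappa^-}v\rangle+\langle p(t_\kappa),\xi_\kappa\rangle\big),
\end{aligned}
\end{equation}
where $v=v(\tau)$. The bilinear form $\langle\cdot,\cdot\rangle-\langle p,D^2f(x)(\cdot,\cdot)\rangle$ in $\gamma_\kappa$ also appears in the Hessian of \cite{KT}. Here it is evaluated at a single time.

\section{Higher-order differentiability of the state}\label{S3}

In this section and the next, we fix $\tau^*\in(0,b)^m$ and $T<\infty$. The quantities $x$, $v$, $\Phi$, $p$, $t_\kappa$, $\xi_\kappa$, $\gamma_\kappa$ refer to $\tau^*$ unless another argument is shown.

\subsection{A switched system}

One resonance produces many simultaneous collisions of breaking points. To separate them, we stack the shifted states $x[\tau](t-a\cdot\tau)$, as Guinn \cite{Gu} did for one delay, and then treat the breaking points as independent variables. This leads to compositions of flows with coinciding switching times, which are familiar from bang-bang control, cf.\ \cite{PS}.

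We extend $\varphi$, $g$, $x_d$ smoothly to $\R$ and put $x[\tau]=\varphi$ on $(-\infty,0]$. Since the results are local, we may cut $f$ off outside a large ball so that it has compact support. Let
\[
\Lambda=\{a\in\N^m:\ a\cdot\tau^*\le T\}.
\]
For $S\subset\Lambda$, \emph{mode} $S$ is the following ordinary differential equation for $Y=((y_a)_{a\in\Lambda},z)$:
\begin{equation}\label{mode}
\begin{aligned}
\dot y_a&=-f(y_a)+\sum_iA_iy_{a+e_i}+g(t-a\cdot\tau), && a\in S,\\
\dot y_a&=\dot\varphi(t-a\cdot\tau), && a\in\Lambda\setminus S,\\
\dot z&=\tfrac12|y_0-x_d(t)|^2 .
\end{aligned}
\end{equation}
For $a\notin\Lambda$, the symbol $y_a$ stands for $\varphi(t-a\cdot\tau)$. Each mode has a flow that exists forward and backward for all times and is smooth in all arguments, including $\tau$.

We introduce switching times $s_k$, $k\in\Lambda\setminus\{0\}$, and a final time $\tf$, and we write
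\[
\theta=(\tau,(s_k),\tf),\qquad \theta^*=(\tau^*,(k\cdot\tau^*),T).
\]
Let $\mathcal B$ be a ball around $\theta^*$. We choose it so small that all strict inequalities between $0$, the $s_k$, and $\tf$ that hold at $\theta^*$ persist, and that $a\cdot\tau>\tf$ for $a\notin\Lambda$. For $\theta\in\mathcal B$, we start in mode $\{0\}$ from $y_a(0)=\varphi(-a\cdot\tau)$, $z(0)=0$, add $k$ to the mode at time $s_k$, and set
\[
E(\theta)=(y_0(\tf),z(\tf)).
\]
If $s_k=k\cdot\tau$ for all $k$, then $y_a(t)=x[\tau](t-a\cdot\tau)$ solves this switched system. Hence
\begin{equation}\label{restrict}
E\big(\tau,(k\cdot\tau),t\big)=\big(x[\tau](t),\,j_t(\tau)\big).
\end{equation}

The \emph{walls} are those hyperplanes $\{s_k=s_l\}$ and $\{s_k=\tf\}$ that contain $\theta^*$. They divide $\mathcal B$ into open \emph{chambers}, in each of which the ordering of all times is fixed. On the closure of a chamber, $E$ is a fixed composition of flows. We call this composition a \emph{branch} of $E$. Since the flows may also run backward, every branch is defined and smooth on all of $\overline{\mathcal B}$. Two chambers with a common facet are called adjacent. Their orderings differ by the exchange of two consecutive times.

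\subsection{Crossing a wall}

We first determine the effect of one switch.

\begin{lemma}\label{Lone}
Consider a branch in which $k$ is added to the mode $S$. Let $Y=(y,z)$ be its solution in mode $S$, continued to all times. Let $Y+U$, $U=(u,u_z)$, be the solution in mode $S\cup\{k\}$ with $U(s_k)=0$. Then $u_a=0$ unless $a\le k$. For $a\le k$, $\theta\in\mathcal B$, and bounded $t$,
\[
u_a(t)=\frac{(t-s_k)^{|k-a|+1}}{(|k-a|+1)!}\Big(B_{k-a}v+O\big(|t-s_k|+|\theta-\theta^*|\big)\Big).
\]
\end{lemma}

\begin{proof}
If $a\not\le k$, then $a+e_i\not\le k$. These components therefore form a closed subsystem, which is the same in both modes. This gives the first claim.

The function $u_k$ is smooth in $(t,\theta)$ and vanishes at $t=s_k$. For $\theta=\theta^*$ we have $y_k(s_k)=\varphi(0)$ and $y_{k+e_i}(s_k)=\varphi(-\tau_i^*)$, so that $\dot u_k(s_k)=v$. This proves the formula for $a=k$.

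If $a\le k$ and $a\ne k$, then $a\cdot\tau^*<k\cdot\tau^*$, hence $a\in S$. Consequently,
\[
\dot u_a=-\big(f(y_a+u_a)-f(y_a)\big)+\sum_iA_iu_{a+e_i},\qquad u_a(s_k)=0 .
\]
We use induction on $|k-a|$. Gronwall's inequality gives $u_a=O(|t-s_k|^{|k-a|+1})$, so the term with $f$ contributes only to the remainder. Integration of the sum and \eqref{Bk} give the formula.
\end{proof}

Let $E_+$ and $E_-$ be the branches of two adjacent chambers on the positive and negative side of a wall $\{\ell=0\}$. For $\ell=\tf-s_k$, we have $E_+-E_-=(u_0,u_z)(\tf)$ and $\dot u_z=\langle y_0-x_d+\frac12u_0,u_0\rangle$. With
\begin{equation}\label{beta}
\beta_k=\langle x(T)-x_d(T),B_kv\rangle,
\end{equation}
Lemma \ref{Lone} shows that the two components of $E_+-E_-$ are
\begin{equation}\label{terminal}
\frac{\ell^{|k|+1}}{(|k|+1)!}\big(B_kv+O(|\theta-\theta^*|)\big),\qquad
\frac{\ell^{|k|+2}}{(|k|+2)!}\big(\beta_k+O(|\theta-\theta^*|)\big).
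\end{equation}

Now let $\ell=s_k-s_l$. Then $\kappa=k-l$ is a resonance, and
\[
k=\kappa^++\mu,\qquad l=\kappa^-+\mu,\qquad t_\kappa+\mu\cdot\tau^*\le T
\]
with a unique $\mu\in\N^m$. We define a vector $\Xi_{\kappa,\mu}$ in the state space of \eqref{mode}. Its $y_\mu$-component is $\xi_\kappa$. If $\mu=0$, its $z$-component is $\langle B_{\kappa^+}v,B_{\kappa^-}v\rangle$. All other components are zero. The linearization of the switched system at $\theta^*$ is
\begin{equation}\label{linchain}
\begin{aligned}
\dot\eta_a&=-Df\big(x(t-a\cdot\tau^*)\big)\eta_a+\sum_iA_i\eta_{a+e_i}, && t>a\cdot\tau^*,\\
\dot\eta_a&=0, && t<a\cdot\tau^*,\\
\dot\eta_z&=\langle x(t)-x_d(t),\eta_0\rangle,
\end{aligned}
\end{equation}
with $\eta_a=0$ for $a\notin\Lambda$. We denote by $\Gamma_{\kappa,\mu}$ the value $(\eta_0,\eta_z)(T)$ of the solution that starts from $\Xi_{\kappa,\mu}$ at the time $t_\kappa+\mu\cdot\tau^*$.

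\begin{lemma}\label{Ltwo}
Let $\ell=s_k-s_l$. If $s_k$ and $s_l$ come after $\tf$ in the two adjacent chambers, then $E_+=E_-$. Otherwise,
\[
E_+-E_-=(-1)^{|\kappa^+|}\frac{\ell^{|\kappa|+3}}{(|\kappa|+3)!}\big(\Gamma_{\kappa,\mu}+O(|\theta-\theta^*|)\big)\quad\text{in }\mathcal B .
\]
\end{lemma}

\begin{proof}
The first case is clear. In the second, both branches share the mode $S$ and the solution $Y=(y,z)$ that precede the two switches. Let $U$ and $W$ be the increments of Lemma \ref{Lone} for $k$ and for $l$, and put
\[
Z=Y+U+W .
\]
Let $Y_\pm$ be the solutions of the two branches in mode $S\cup\{k,l\}$, continued to all times. In the branch $E_+$, the index $l$ is added first. Since $U(s_k)=0$ and $W(s_l)=0$, we have
\begin{equation}\label{match}
Y_+(s_k)=Z(s_k),\qquad Y_-(s_l)=Z(s_l).
\end{equation}

(i) \emph{The residual of $Z$.} Let $F$ be the right-hand side of mode $S\cup\{k,l\}$ and $R=F(t,Z)-\dot Z$. Since $\kappa$ has entries of both signs, $k\not\le l$. Thus $w_k=w_{k+e_i}=0$, which gives $R_k=0$. Likewise $R_l=0$, and $R_a=0$ for $a\notin S\cup\{k,l\}$. For $a\in S$ the linear terms cancel, and
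\begin{align*}
R_a&=-f(y_a+u_a+w_a)+f(y_a+u_a)+f(y_a+w_a)-f(y_a)\\
&=-\int_0^1\!\!\int_0^1D^2f(y_a+\sigma u_a+\sigma'w_a)(u_a,w_a)\,d\sigma\,d\sigma' .
\end{align*}
In the same way, $R_z=\langle u_0,w_0\rangle$. By Lemma \ref{Lone}, $R_a$ vanishes unless $a\le\mu$, and the lowest powers occur for $a=\mu$. For $t$ between $s_k$ and $s_l$, we have $y_\mu(t)=x(t_\kappa)+O(|\theta-\theta^*|)$. With $M=|\kappa^+|+1$ and $N=|\kappa^-|+1$, we obtain for these $t$
\[
R(t)=\frac{(t-s_k)^M(t-s_l)^N}{M!\,N!}\big(\Xi_{\kappa,\mu}+O(|\theta-\theta^*|)\big).
\]

(ii) \emph{Comparison of the branches.} The function $D=Y_+-Z$ satisfies $\dot D=F(t,Y_+)-F(t,Z)+R$ and $D(s_k)=0$. By \eqref{match} and Gronwall's inequality,
\[
Y_+(s_l)-Y_-(s_l)=D(s_l)=\int_{s_k}^{s_l}R\,dt+O(|\ell|^{M+N+2}).
\]
For either sign of $\ell$, Euler's beta integral gives
\[
\int_{s_k}^{s_l}\frac{(t-s_k)^M(t-s_l)^N}{M!\,N!}\,dt=(-1)^{M+1}\frac{\ell^{M+N+1}}{(M+N+1)!},
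\]
and $M+N+1=|\kappa|+3$. Finally, $E_\pm$ is obtained from $Y_\pm(s_l)$ by one and the same smooth composition of flows. At $\theta^*$, the flows between coinciding times are identities. The derivative of the composition with respect to the state is therefore given by \eqref{linchain}, whatever the ordering is. This yields the claim.
\end{proof}

On the subspace $s_k=k\cdot\tau$, all walls with the same $\kappa$ coincide. Their contributions can be added in closed form.

\begin{lemma}\label{Lsum}
Let $\kappa$ be a resonance with $t_\kappa<T$. Then $\Gamma_{\kappa,\mu}=0$ if $t_\kappa+\mu\cdot\tau^*=T$, and
\[
\sum_{\mu:\ t_\kappa+\mu\cdot\tau^*<T}\Gamma_{\kappa,\mu}=\big(\Phi(T,t_\kappa)\xi_\kappa,\ (-1)^{|\kappa^+|}\gamma_\kappa\big).
\]
\end{lemma}

\begin{proof}
In the first case $\mu\ne0$, so the $y_0$- and $z$-components of $\Xi_{\kappa,\mu}$ vanish.

By superposition, the sum belongs to the solution of \eqref{linchain} on $[0,T)$ that starts from zero and jumps by $\Xi_{\kappa,\mu}$ at each time $t_\kappa+\mu\cdot\tau^*$. By \eqref{lin}, the functions
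\[
\eta_a(t)=\Phi(t-a\cdot\tau^*,t_\kappa)\,\xi_\kappa
\]
satisfy the same equations and have the same jumps. So they are the $y$-components of this solution. Its last component has the final value
\[
\langle B_{\kappa^+}v,B_{\kappa^-}v\rangle+\int_{t_\kappa}^T\langle x(t)-x_d(t),\Phi(t,t_\kappa)\xi_\kappa\rangle\,dt ,
\]
and \eqref{adj} completes the proof.
\end{proof}

The next lemma joins the branches.

\begin{lemma}\label{Lglue}
Let $G$ be one of the two components of $E$ and $r\ge1$. Assume that for each wall $\{\ell=0\}$ there is a constant $c_\ell$ with
\[
G_+-G_-=\frac{\ell^r}{r!}\big(c_\ell+O(|\theta-\theta^*|)\big)\quad\text{in }\mathcal B
\]
for all chambers that are adjacent along this wall. Then $G\in C^{r-1,1}(\mathcal B)$, and there is a polynomial $P$ of degree at most $r$ with
\[
G=P+\frac1{r!}\sum_\ell c_\ell\,\ell_+^r+O(|\theta-\theta^*|^{r+1}).
\]
\end{lemma}

\begin{proof}
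The smooth function $G_+-G_-$ is $O(|\ell|^r)$, so its derivatives of order below $r$ vanish on the wall. If we integrate by parts $r$ times against a test function, chamber by chamber, all boundary terms cancel. Hence $G\in W^{r,\infty}(\mathcal B)$.

Adjacent branches of $G-\sum c_\ell\ell_+^r/r!$ differ by $O(|\theta-\theta^*|^{r+1})$. Any two chambers are connected by a chain of adjacent ones. Thus all these branches have the same Taylor polynomial $P$ of degree $r$ at $\theta^*$.
\end{proof}

\subsection{Expansion of the state}

Let $\mathcal R_q$ contain one vector from each pair $\pm\kappa$ of resonances of $\tau^*$ with $|\kappa|=q$ and $t_\kappa\le T$. Let $\mathcal T_q$ be the set of all $k\in\N^m$ with $|k|=q$ and $k\cdot\tau^*=T$.

\begin{theorem}\label{Tstate}
Let $T<\infty$ and $r=\min\{\rho_T(\tau^*)+3,\ \nu_T(\tau^*)+1\}$. Near $(\tau^*,T)$, the mapping $(\tau,t)\mapsto x[\tau](t)$ is of class $C^\infty$ if $r=\infty$, and of class $C^{r-1,1}$ otherwise. In the latter case,
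\begin{align*}
x[\tau^*+\delta](T)=P(\delta)&+\sum_{\kappa\in\mathcal R_{r-3}}(-1)^{|\kappa^+|}\Phi(T,t_\kappa)\xi_\kappa\frac{(\kappa\cdot\delta)_+^r}{r!}\\
&+\sum_{k\in\mathcal T_{r-1}}B_kv\,\frac{(-k\cdot\delta)_+^r}{r!}+O(|\delta|^{r+1})
\end{align*}
with a polynomial $P$ of degree at most $r$. If a coefficient in one of the sums is nonzero, then $\tau\mapsto x[\tau](T)$ is of class $C^r$ in no neighborhood of $\tau^*$.
\end{theorem}

\begin{proof}
If $r=\infty$, there are no walls and $E$ is smooth. Let $r<\infty$. We apply Lemma \ref{Lglue} to the first component of $E$. By \eqref{terminal} and Lemma \ref{Ltwo}, each wall carries a power of $\ell$ with exponent at least $r$. If the exponent is larger, we take $c_\ell=0$. For $\ell=\tf-s_k$ with $|k|+1=r$, we take $c_\ell=B_kv$.

Consider $\ell=s_k-s_l$ with $\kappa=k-l\in\mathcal R_{r-3}$. Here $t_\kappa<T$, since $t_\kappa=T$ would imply $\nu_T(\tau^*)+2\le|\kappa^+|+2<r$. We take $c_\ell=(-1)^{|\kappa^+|}\Gamma_{\kappa,\mu}$. This is correct in both cases of Lemma \ref{Ltwo}. Indeed, the first case requires $k\cdot\tau^*=T$, and then $\Gamma_{\kappa,\mu}=0$ by Lemma \ref{Lsum}.

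The regularity now follows from \eqref{restrict}. For $s_k=k\cdot(\tau^*+\delta)$ and $\tf=T$, we have $s_k-s_l=\kappa\cdot\delta$ and $\tf-s_k=-k\cdot\delta$. Summation over $\mu$ by Lemma \ref{Lsum} gives the expansion.

The two sums together are positively homogeneous of degree $r$ in $\delta$. If the left-hand side is of class $C^r$, Taylor's theorem shows that they form a polynomial. The vectors $\kappa$ and $k$ in the sums are pairwise non-proportional. Hence a nonzero coefficient produces a jump of the $r$-th normal derivative at a generic point of its hyperplane. This is impossible for a polynomial.
\end{proof}

\section{Higher-order sensitivity analysis for the cost}\label{S4}

Integration in time gains one derivative at the hyperplanes $k\cdot\tau=T$, but none at the resonances.

\begin{theorem}\label{Tcost}
Let $T<\infty$ and $r=\min\{\rho_T(\tau^*)+3,\ \nu_T(\tau^*)+2\}$. Near $\tau^*$, the cost $j_T$ is of class $C^\infty$ if $r=\infty$, and of class $C^{r-1,1}$ otherwise. In the latter case,
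\begin{equation}\label{expansion}
j_T(\tau^*+\delta)=P(\delta)+\sum_{\kappa\in\mathcal R_{r-3}}\gamma_\kappa\frac{(\kappa\cdot\delta)_+^r}{r!}+\sum_{k\in\mathcal T_{r-2}}\beta_k\frac{(-k\cdot\delta)_+^r}{r!}+O(|\delta|^{r+1}),
\end{equation}
where $P$ is a polynomial of degree at most $r$, and $\gamma_\kappa$, $\beta_k$ are given by \eqref{gamma}, \eqref{beta}. If one of these coefficients is nonzero, then $j_T$ is of class $C^r$ in no neighborhood of $\tau^*$.
\end{theorem}

\begin{proof}
We repeat the proof of Theorem \ref{Tstate} for the second component of $E$. By \eqref{terminal}, the wall $\{\tf=s_k\}$ now has the exponent $|k|+2$ and the constant $\beta_k$. The exponents of the other walls are unchanged, and the same inequality as before shows $t_\kappa<T$ for $\kappa\in\mathcal R_{r-3}$. By Lemma \ref{Lsum}, the constants of the walls that belong to $\kappa$ add up to $\gamma_\kappa$.
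\end{proof}

Since $r\ge3$ at every point, we obtain the following consequence.

\begin{corollary}
For $T<\infty$, the Hessian of $j_T$ is locally Lipschitz continuous on $(0,b)^m$, also where delays coincide. Hence Newton's method converges locally quadratically to every stationary point in $(0,b)^m$ with a nonsingular Hessian.
\end{corollary}

The shortest resonance is $\tau_i=\tau_{i'}$ with $i\ne i'$. It affects the fifth derivative, and $\tau_i=2\tau_{i'}$ affects the sixth. This explains why no resonance is visible in the Hessian.

\begin{example}
For $\dot x(t)=x(t-\tau)$, $\varphi\equiv1$, $x_d(t)=t$, and $T=1$, it is observed in \cite[Section 5]{KT} that the first two derivatives of $j_T$ vanish at the minimizer $\tau^*=1$. Taking $b>1$, we find $r=3$ and $\beta_1=1$. Since $j_T$ is constant for $\tau\ge1$, the polynomial $P$ is constant. Thus \eqref{expansion} gives the cubic growth
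\[
j_T(\tau)=j_T(1)+\tfrac16(1-\tau)_+^3+O(|1-\tau|^4).
\]
\end{example}

\section{The infinite horizon}\label{S5}

As $T$ grows, the singularities at $k\cdot\tau=T$ move to higher and higher derivatives. The resonances keep their order and become dense. We now pass to the limit.

\begin{assumption}\label{A2}
It holds $f(0)=0$, $g=0$, and $x_d=0$.
\end{assumption}

We put
\[
\Delta(s)=sI+Df(0)-\sum_ie^{-s\tau_i}A_i .
\]
Let $\Omega$ be the set of all $\tau\in(0,b)^m$ such that $\det\Delta(s)\ne0$ for $\operatorname{Re}s\ge0$ and $x[\tau](t)\to0$ as $t\to\infty$.

\subsection{Local regularity}

\begin{lemma}\label{Ldecay}
Let Assumption \ref{A2} hold, let $\tau^*\in\Omega$, and let $r$ be an integer with $1\le r\le\rho_\infty(\tau^*)+3$. There are a ball $\mathcal U\subset\Omega$ around $\tau^*$ and $C,\alpha>0$ such that, for $\tau\in\mathcal U$ and $t\ge s\ge0$,
\begin{equation}\label{decay0}
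|x[\tau](t)|\le Ce^{-\alpha t},\qquad |\Phi(t,s)|\le Ce^{-2\alpha(t-s)}.
\end{equation}
Moreover, $(\tau,t)\mapsto x[\tau](t)$ belongs to $W^{r,\infty}(\mathcal U\times(rb,\infty))$, and almost everywhere in this set
\begin{equation}\label{decay}
|\partial_\tau^l\partial_t^qx[\tau](t)|\le Ce^{-\alpha t},\qquad |l|+q\le r .
\end{equation}
\end{lemma}

\begin{proof}
(i) \emph{Uniform stability.} The zeros of $\det\Delta$ with $\operatorname{Re}s\ge-1$ lie in a bounded set that is independent of $\tau$. By continuity, there is $\alpha\in(0,\frac12)$ such that no zero has $\operatorname{Re}s\ge-2\alpha$ if $\tau$ is close to $\tau^*$. In this half-plane, $\Delta(s)^{-1}-(s+1)^{-1}I=O((1+|s|)^{-2})$ uniformly in $\tau$. Laplace inversion along $\operatorname{Re}s=-2\alpha$ bounds the fundamental matrix of the linearization at zero by $Ce^{-2\alpha t}$.

The usual proof of linearized stability, by variation of constants \cite{HV} and Gronwall's inequality, now gives a neighborhood of zero in $C([-b,0],\R^n)$ from which all solutions decay like $e^{-\alpha t}$. The neighborhood and the constants do not depend on $\tau$. The segments of $x[\tau^*]$ enter this neighborhood, and by continuous dependence so do those of $x[\tau]$, at the same time. This proves the first estimate in \eqref{decay0}. It follows that $Df(x[\tau])-Df(0)$ is bounded in $L^1(0,\infty)$. Another application of variation of constants and Gronwall's inequality proves the second.

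(ii) \emph{Regularity.} Only finitely many $\kappa$ satisfy $|\kappa|<r-3$. We can therefore shrink $\mathcal U$ so that $\overline{\mathcal U}\subset(0,b)^m$ and $\rho_\infty(\tau)+3\ge r$ on $\overline{\mathcal U}$. For $t\ge rb$ we have $\nu_t(\tau)\ge r$. By Theorem \ref{Tstate}, the state is of class $C^{r-1,1}$ near every point of $\overline{\mathcal U}\times[rb,\infty)$. By compactness, its derivatives up to order $r$ are bounded on bounded parts of this set.

(iii) \emph{Decay of the derivatives.} We use induction on $|l|$ and, for fixed $|l|$, on $q$. The case $l=0$, $q=0$ is \eqref{decay0}. If $q\ge1$, we apply $\partial_\tau^l\partial_t^{q-1}$ to \eqref{eq} for $t>(r+1)b$. This expresses $\partial_\tau^l\partial_t^qx$ by derivatives that are already estimated.

Let $q=0$ and $l\ne0$. In the sense of distributions on $\mathcal U\times((r+1)b,\infty)$, the function $w=\partial_\tau^lx$ satisfies
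\[
\partial_tw+Df(x)w-\sum_iA_iw(\tau,t-\tau_i)=\psi .
\]
Here $\psi$ is a linear combination of terms
\[
A_i(\partial_\tau^{l-Ne_i}\partial_t^Nx)(\tau,t-\tau_i),\ \ N\ge1,\qquad
D^Nf(x)(\partial_\tau^{a_1}x,\dots,\partial_\tau^{a_N}x),\ \ N\ge2,
\]
with nonzero multi-indices $a_1,\dots,a_N$ of sum $l$. By induction, $|\psi|\le Ce^{-\alpha t}$. In particular, $\partial_tw$ is locally bounded. For almost every $\tau$, the function $w(\tau,\cdot)$ is thus a locally Lipschitz solution of \eqref{lin} with the additional right-hand side $\psi$. Its initial segment on $[rb,(r+1)b]$ is uniformly bounded by (ii). Variation of constants and \eqref{decay0} give $|w|\le Ce^{-\alpha t}$.
\end{proof}

In particular, $\Omega$ is open and $j_\infty$ is finite on $\Omega$. The adjoint state \eqref{adj} for $T=\infty$ satisfies
\begin{equation}\label{pdecay}
|p(s)|\le Ce^{-\alpha s}\quad\text{uniformly for }\tau\in\mathcal U .
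\end{equation}

\begin{theorem}\label{Tinf}
Let Assumption \ref{A2} hold and $\tau^*\in\Omega$.

(i) If $\rho_\infty(\tau^*)=\infty$, then for each $r$ there is a neighborhood of $\tau^*$ in which $j_\infty$ is of class $C^r$.

(ii) If $r=\rho_\infty(\tau^*)+3$ is finite, then $j_\infty$ is of class $C^{r-1,1}$ near $\tau^*$, and
\[
j_\infty(\tau^*+\delta)=P(\delta)+\sum_{\kappa\in\mathcal R_{r-3}}\gamma_\kappa\frac{(\kappa\cdot\delta)_+^r}{r!}+o(|\delta|^r).
\]
Here $P$ is a polynomial of degree at most $r$, and $\mathcal R_{r-3}$, $\gamma_\kappa$ are formed with $T=\infty$. If one of the $\gamma_\kappa$ is nonzero, then $j_\infty$ is of class $C^r$ in no neighborhood of $\tau^*$.
\end{theorem}

\begin{proof}
Let $r$ be as in Lemma \ref{Ldecay} and $rb\le T<\infty$. By Theorem \ref{Tcost}, $j_T$ is of class $C^{r-1,1}$ near $\tau^*$. By \eqref{decay},
\begin{equation}\label{tail}
\|j_\infty-j_T\|_{W^{r,\infty}(\mathcal U)}\le Ce^{-2\alpha T}.
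\end{equation}
This proves (i) and the regularity in (ii).

Now let $r=\rho_\infty(\tau^*)+3$. For $T\ge rb$, all resonances of length $r-3$ have $t_\kappa<T$, and $\nu_T(\tau^*)\ge r$. Let $J_T(\delta)$ be $j_T(\tau^*+\delta)$ minus its Taylor polynomial of degree $r-1$. For finite $T$, formula \eqref{expansion} reads
\[
J_T=H_T+O(|\delta|^{r+1}),\qquad H_T(\delta)=Q_T(\delta)+\sum_{\kappa\in\mathcal R_{r-3}}\gamma_{\kappa,T}\frac{(\kappa\cdot\delta)_+^r}{r!},
\]
with a homogeneous polynomial $Q_T$ of degree $r$. The remainder may depend on $T$.

By \eqref{tail}, $|J_\infty-J_T|\le Ce^{-2\alpha T}|\delta|^r$. Scaling $\delta$ to zero gives $|H_T-H_{T'}|\le2Ce^{-2\alpha T}|\delta|^r$ for $T'\ge T$. Hence $H_T$ converges to a function $H$, and
\[
\limsup_{\delta\to0}|\delta|^{-r}|J_\infty(\delta)-H(\delta)|\le3Ce^{-2\alpha T}
\]
for every $T\ge rb$. Thus $J_\infty=H+o(|\delta|^r)$. By \eqref{adj} and \eqref{decay0}, $\gamma_{\kappa,T}\to\gamma_\kappa$. Therefore $Q_T$ converges to a polynomial, and the expansion follows. The last claim is obtained as in Theorem \ref{Tstate}.
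\end{proof}

\subsection{The cost is nowhere smooth}

It remains to show that enough coefficients $\gamma_\kappa$ are nonzero.

\begin{assumption}\label{A3}
It holds $m\ge2$. For $i=1,2$, the eigenvalues of $A_i$ of maximal modulus are algebraically simple and consist of one real number $\lambda_i$ or one pair $\lambda_i,\bar\lambda_i$, with $\operatorname{Re}\lambda_i\ne0$. The associated real spectral projections $\Pi_i$ satisfy $\Pi_1^\top\Pi_2\ne0$.
\end{assumption}

This holds for an open and dense set of pairs $(A_1,A_2)$. For $n=1$ it says that $A_1A_2\ne0$, and then $\Pi_1=\Pi_2=1$.

\begin{theorem}\label{Tnowhere}
Under Assumptions \ref{A2} and \ref{A3}, the cost $j_\infty$ is of class $C^\infty$ on no nonempty open subset of
\[
\Omega_0=\{\tau\in\Omega:\ \Pi_1v(\tau)\ne0,\ \Pi_2v(\tau)\ne0\}.
\]
\end{theorem}

\begin{proof}
Let $V\subset\Omega_0$ be open and nonempty, and let $\mathcal I=\{1,2\}\times\{1,3\}$. We choose $\tau^*\in V$ and positive integers $N_1,N_2$ with $N_1\tau_1^*=N_2\tau_2^*$. By avoiding four values of $N_1/N_2$, we achieve $d_\omega=N_2\omega_1-N_1\omega_2\ne0$ for all $\omega\in\mathcal I$. Let $M\to\infty$ through the positive multiples of $\prod_\omega d_\omega$. For each $\omega\in\mathcal I$, the numbers
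\[
q_1=MN_1+\omega_1,\qquad q_2=MN_2+\omega_2
\]
are coprime. Indeed, a common divisor divides $N_2q_1-N_1q_2=d_\omega$, hence $M$, hence $\omega_1$ and $\omega_2$.

The powers of $A_i/|\lambda_i|$ tend to zero on the kernel of $\Pi_i$. On its range, they lie in a compact group of invertible maps. Along a subsequence we therefore have $(A_i/|\lambda_i|)^{MN_i}\to L_i$, and $u_i=L_iv(\tau^*)$ is a nonzero vector in the range of $\Pi_i$. If $\lambda_i$ is not real, then neither is $\lambda_i^2$. Consequently, $A_1u_1,A_1^2u_1$ span the range of $\Pi_1$, and $A_2u_2,A_2^3u_2$ span the range of $\Pi_2$. These ranges are not orthogonal, so we can fix $\omega\in\mathcal I$ with
\[
\langle A_1^{\omega_1}u_1,A_2^{\omega_2}u_2\rangle\ne0 .
\]

Put $\kappa=q_1e_1-q_2e_2$. Since $q_1/q_2\to N_1/N_2$, there are points $\tau^M\to\tau^*$ with $\kappa\cdot\tau^M=0$. By avoiding countably many proper subspaces of this hyperplane, we achieve that all resonances of $\tau^M$ are multiples of $\kappa$. Then $\rho_\infty(\tau^M)=q_1+q_2$. At $\tau^M$, we have $B_{\kappa^+}=A_1^{q_1}$, $B_{\kappa^-}=A_2^{q_2}$, and $t_\kappa\to\infty$. By \eqref{decay0} and \eqref{pdecay}, $D^2f(x(t_\kappa))$ stays bounded and $p(t_\kappa)\to0$. Hence \eqref{gamma} gives
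\[
|\lambda_1|^{-MN_1}|\lambda_2|^{-MN_2}|\gamma_\kappa|\to|\langle A_1^{\omega_1}u_1,A_2^{\omega_2}u_2\rangle|\ne0 .
\]
For large $M$, the point $\tau^M$ lies in $V$. By Theorem \ref{Tinf}, $j_\infty$ is not of class $C^{q_1+q_2+3}$ near it.
\end{proof}

\begin{corollary}\label{Cscalar}
Let Assumption \ref{A2} hold with $n=1$, $m\ge2$, and $A_1A_2\ne0$. If $\varphi$ is real analytic and not identically zero, then $j_\infty$ is of class $C^\infty$ on no nonempty open subset of $\Omega$.
\end{corollary}

\begin{proof}
The function $v$ is analytic on $(0,b)^m$. If $v\not\equiv0$, then $\Omega_0$ is open and dense in $\Omega$, and Theorem \ref{Tnowhere} applies. If $v\equiv0$, differentiation with respect to $\tau_1$ shows that $\varphi$ is constant. It is then a nonzero equilibrium, and $\Omega$ is empty.
\end{proof}

This limits the accuracy of polynomial models of the cost. In the situation of Theorem \ref{Tnowhere}, polynomials of degree $N$ cannot approximate $j_\infty$ uniformly on a box in $\Omega_0$ faster than every power of $1/N$. By Markov's inequality, such a rate would imply $j_\infty\in C^\infty$ on the box.

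\begin{example}\label{Etanh}
For $\varepsilon\ge0$, consider
\[
\dot x(t)+3x(t)+\varepsilon\tanh x(t)=x(t-\tau_1)+x(t-\tau_2),\qquad\varphi\equiv1,\quad x_d=0 .
\]
The case $\varepsilon=0$ is \eqref{model}. For $\operatorname{Re}s\ge0$, we have $|\Delta(s)|\ge1$. By comparison, $x$ is positive and lies below the solution for $\varepsilon=0$. Hence $\Omega=(0,b)^2$. Moreover, $\Phi(t,s)>0$ for $t\ge s$, $p>0$, $f''(x)\le0$, and $v\le-1$. If $q_1\tau_1=q_2\tau_2$ with coprime $q_1,q_2$, then $\kappa=(q_1,-q_2)$ has
\[
|\gamma_\kappa|=v^2\big(1-p(t_\kappa)f''(x(t_\kappa))\big)\ge1 .
\]
Thus $j_\infty$ is of class $C^{q_1+q_2+2,1}$, and not of class $C^{q_1+q_2+3}$, near every such point.

For $\varepsilon>0$ we also have $\xi_\kappa\ne0$. By Theorem \ref{Tstate}, the mapping $\tau\mapsto x[\tau](t)$ has this same exact regularity for all $t\ge(q_1+q_2+3)b$. So the equation never smooths out a resonance. With one delay, in contrast, Theorem \ref{Tstate} shows that the state is of class $C^r$ in $(\tau,t)$ for $t\ge rb$.
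\end{example}

\section{Linear equations and the Taylor series of the cost}\label{S6}

Finally, let $f(x)=-A_0x$ and $g=x_d=0$. We take a constant initial function, but allow a jump $d\in\R^n$:
\begin{equation}\label{lindata}
x(t)=\varphi_0\quad\text{for }t\in[-b,0),\qquad x(0)=\varphi_0+d .
\end{equation}
For $d=0$ this is a special case of Section \ref{S5}. For $\varphi_0=0$, the number $2j_\infty$ is the squared $H_2$-norm of $\Delta(s)^{-1}d$. The set $\Omega$ is now the set of delays for which the equation is exponentially stable.

We put $v=\sum_{i=0}^mA_i\varphi_0$, $\mathcal A(\zeta)=A_0+\sum_{i=1}^m\zeta_iA_i$, and
\[
X_0=\varphi_0+d,\qquad X_q(\zeta)=\mathcal A(\zeta)^qd+\mathcal A(\zeta)^{q-1}v,\quad q\ge1 .
\]
With $\zeta^{-1}=(\zeta_1^{-1},\dots,\zeta_m^{-1})$, we define real numbers $c_{\kappa,N}$, $N\ge1$, by
\begin{equation}\label{ckN}
\sum_{\kappa\in\Z^m}c_{\kappa,N}\zeta^\kappa=\sum_{q+q'=N-1}(-1)^{q+1}X_q(\zeta)^\top X_{q'}(\zeta^{-1}).
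\end{equation}
They do not depend on $\tau$. For $R=4\sum_{i=0}^m\|A_i\|$, the definition gives
\begin{equation}\label{cbound}
c_{\kappa,N}=0\ \text{ if }|\kappa|\ge N,\qquad\sum_\kappa|c_{\kappa,N}|\le CN(R/4)^N,\qquad c_{-\kappa,N}=(-1)^{N+1}c_{\kappa,N}.
\end{equation}

\begin{theorem}\label{Tlin}
Consider the linear equation with the data \eqref{lindata}, and let $\tau^*\in\Omega$. Let $\mathcal K$ contain one vector from each pair $\pm\kappa\in\Z^m\setminus\{0\}$, chosen so that $\kappa\cdot\tau^*\le0$. There are $\varepsilon>0$ and a holomorphic function $h$ on the polydisc $|\tau-\tau^*|_\infty<\varepsilon$ such that, for real $\tau$ in this polydisc,
\begin{equation}\label{spline}
j_\infty(\tau)=h(\tau)+\sum_{N\ge1}\sum_{\kappa\in\mathcal K}c_{\kappa,N}\frac{(\kappa\cdot\tau)_+^N}{N!}.
\end{equation}
The radius $\varepsilon$ can be chosen uniformly for $\tau^*$ in a compact subset of $\Omega$. Moreover, the following holds with $\rho=\rho_\infty(\tau^*)$.

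(i) If $\rho=\infty$, then $j_\infty$ has derivatives of all orders at $\tau^*$. Its Taylor series at $\tau^*$ converges to $h$ on the polydisc.

(ii) If $\rho<\infty$, then $j_\infty$ is of class $C^{\rho,1}$ near $\tau^*$. It is of class $C^{\rho+1}$ near $\tau^*$ if and only if $\langle B_{\kappa^+}d,B_{\kappa^-}d\rangle=0$ for all resonances $\kappa$ of length $\rho$.
\end{theorem}

\begin{proof}
The function $x-\varphi_0$ vanishes for $t<0$ and solves the linear equation with the additional right-hand side $v$. The Laplace transform of $x$ is therefore
\[
\hat x(s)=\frac{\varphi_0}s+\Delta(s)^{-1}\Big(d+\frac vs\Big)
=\Delta(s)^{-1}\Big(\varphi_0+d+\sum_{i=1}^m\frac{1-e^{-s\tau_i}}sA_i\varphi_0\Big).
\]
By Parseval's identity,
\[
j_\infty(\tau)=\frac1{4\pi\ii}\int_{\ii\R}\hat x(-s)^\top\hat x(s)\,ds .
\]

\emph{Low frequencies.} We choose $\varepsilon\le1/R$ so small that the real points of the polydisc lie in $\Omega$, and that $\Delta(s)$ is invertible for $s\in[-\ii R,\ii R]$ and all complex $\tau$ in the polydisc. This is possible uniformly on compact subsets of $\Omega$. By the second formula for $\hat x$, the integral over this segment is holomorphic in $\tau$.

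\emph{High frequencies.} Let $\tau$ be real, $s\in\ii\R$, and $|s|\ge R$. The Neumann series for $\Delta(s)^{-1}$ gives $\hat x(s)=\sum_qs^{-q-1}X_q(e^{-s\tau_1},\dots,e^{-s\tau_m})$. Hence
\[
\hat x(-s)^\top\hat x(s)=\sum_{N\ge1}\sum_\kappa c_{\kappa,N}\,s^{-N-1}e^{s\,\kappa\cdot\tau}.
\]
By \eqref{cbound} we may integrate term by term. The terms with $\kappa=0$ give a constant, and those with $\kappa$ and $-\kappa$ give equal contributions. Up to the constant, this part of $j_\infty$ is
\[
\sum_{N\ge1}\sum_{\kappa\in\mathcal K}c_{\kappa,N}I_N(\kappa\cdot\tau),\qquad
I_N(\sigma)=\frac1{2\pi\ii}\int_{s\in\ii\R,\,|s|\ge R}\frac{e^{s\sigma}}{s^{N+1}}\,ds .
\]
Let $G_N(\sigma)$ be the same integral over the half circle $|s|=R$, $\operatorname{Re}s\ge0$, from $-\ii R$ to $\ii R$. It is an entire function, and Laplace inversion gives
\[
I_N(\sigma)=\frac{\sigma_+^N}{N!}-G_N(\sigma),\qquad\sigma\in\R .
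\]
Let $\kappa\in\mathcal K$, $|\kappa|<N$, and let $\tau$ be a complex point of the polydisc. Since $\kappa\cdot\tau^*\le0$, we have $\operatorname{Re}(s\,\kappa\cdot\tau)\le RN\varepsilon\le N$ on the half circle. Thus $|G_N(\kappa\cdot\tau)|\le(e/R)^N$. By \eqref{cbound}, the series $\sum c_{\kappa,N}G_N(\kappa\cdot\tau)$ has the majorant $C\sum N(e/4)^N$, so its sum is holomorphic. This proves \eqref{spline}.

\emph{Differentiation of the series.} For real $\tau$ and the same $\kappa$, we have $(\kappa\cdot\tau)_+\le N/R$. The derivatives of order $q<N$ of $(\kappa\cdot\tau)_+^N/N!$ are therefore continuous and bounded by
\[
N^q\frac{(N/R)^{N-q}}{(N-q)!}\le(NR)^q(e/R)^N .
\]
By \eqref{cbound}, for every $r$ the part of the series in \eqref{spline} with $N>r$ is of class $C^r$ and can be differentiated term by term. Only finitely many terms have $N\le r$. Each term with $\kappa\cdot\tau^*<0$ vanishes near $\tau^*$.

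If $\rho=\infty$, all terms are of this kind. Then all derivatives of $j_\infty-h$ exist and vanish at $\tau^*$, which proves (i). If $\rho<\infty$, then near $\tau^*$ the cost is a function of class $C^{\rho+1}$ plus
\[
\sum_{\kappa\in\mathcal K,\ \kappa\cdot\tau^*=0,\ |\kappa|=\rho}c_{\kappa,\rho+1}\frac{(\kappa\cdot\tau)_+^{\rho+1}}{(\rho+1)!}.
\]
The terms of top degree in \eqref{ckN} give $c_{\kappa,|\kappa|+1}=(-1)^{|\kappa^+|+1}\langle B_{\kappa^+}d,B_{\kappa^-}d\rangle$. Since the hyperplanes in the sum are distinct, (ii) follows.
\end{proof}

For $d=0$ and $\kappa$ with entries of both signs, \eqref{ckN} gives $c_{\kappa,N}=0$ for $N<|\kappa|+3$ and
\[
c_{\kappa,|\kappa|+3}=(-1)^{|\kappa^+|}\langle B_{\kappa^+}v,B_{\kappa^-}v\rangle .
\]
This agrees with the coefficient $\gamma_\kappa$ that we obtained from the switched system.

\begin{corollary}
In the setting of Theorem \ref{Tlin}, let $n=1$, $m\ge2$, $A_1A_2\ne0$, and $(\varphi_0,d)\ne(0,0)$. At every $\tau^*\in\Omega$ with rationally independent entries, the Taylor series of $j_\infty$ converges in a neighborhood of $\tau^*$. Its sum coincides with $j_\infty$ on no nonempty open subset of $\Omega$.
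\end{corollary}

\begin{proof}
By Theorem \ref{Tlin}(i), it suffices to show that $j_\infty$ is of class $C^\infty$ on no nonempty open subset of $\Omega$. For $d=0$, this is Corollary \ref{Cscalar}. Let $d\ne0$. The points whose resonances are the multiples of one vector $q_1e_1-q_2e_2$, with coprime $q_1,q_2$, are dense. At such a point, Theorem \ref{Tlin}(ii) shows that $j_\infty$ is not of class $C^{q_1+q_2+1}$, because $A_1^{q_1}A_2^{q_2}d^2\ne0$.
\end{proof}

Together with Example \ref{Etanh}, this proves the statements on \eqref{model} made in the introduction.

\end{document}
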